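# Robust dimension-free Gram operator estimates from few blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the Gram operator of a heavy-tailed random vector in a separable Hilbert space when the sample is cut into blocks and only the empirical Gram operator of each block is retained. Under bounded kurtosis, two blocks suffice and one does not. If $A$ and $B$ are the empirical operators of the two half samples, then $\frac12(A+B-|A-B|)$ attains the optimal dimension-free rate in operator norm, with no tuning parameter and no logarithmic factor. Its deviations at confidence $1-\epsilon$ grow like $\epsilon^{-1/4}$, which is the best that two blocks allow. Sub-Gaussian deviations are recovered from a number of blocks of order $\log(1/\epsilon)$, whatever the dimension, and in general this order is necessary.

## 1 Introduction

Kernel principal component analysis and related spectral methods require an estimate of the Gram operator
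$$G=\mathbb E[XX^\top]$$
of a random vector $X$ in a separable Hilbert space $\mathcal H$, from independent copies $X_1,\dots,X_n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. We assume only that $G\ne0$ and that the effective rank and the kurtosis
$$r=\frac{\operatorname{Tr}G}{\|G\|},\qquad \kappa=\sup_{\langle G\theta,\theta\rangle>0}\frac{\mathbb E\langle\theta,X\rangle^4}{\langle G\theta,\theta\rangle^2}$$
are finite.

Giulini (2015) gave dimension-free robust estimators under these assumptions. To handle an unknown mean, she cuts the sample into $m=n/q$ blocks of size $q$ and keeps one empirical matrix per block. Her bound contains a term of order $\sqrt{q/n}$, so it requires small blocks, $q\lesssim\kappa r$. We ask how large the blocks can really be. That is, *how many of the operators*
$$\bar G_i=\frac1q\sum_{(i-1)q<j\le iq}X_jX_j^\top,\qquad 1\le i\le m,$$
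*are needed to estimate $G$ as well as from the raw sample?* Once the blocks are formed, no individual observation can be truncated or discarded.

For well-conditioned laws on $\mathbb R^d$ with bounded kurtosis, and for large $n$, we find the following optimal errors at confidence $1-\epsilon$.

| Number of blocks | Optimal error, up to constants |
|---|---|
| $1$ | $d\,\epsilon^{-1/2}/\sqrt n$ |
| $2$ | $\sqrt d\,\epsilon^{-1/4}/\sqrt n$ |
| of order $\log(1/\epsilon)$ | $\sqrt{d+\log(1/\epsilon)}/\sqrt n$ |

The upper bounds hold in any dimension, with $r$ in place of $d$ and a factor $\|G\|$.

With access to the raw sample, the last rate was obtained by Catoni (2016). Its dimension-free form was proved up to a logarithm of $r$ by Mendelson and Zhivotovskiy (2020), and without it by Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022). The term $\|G\|\sqrt{r/n}$ is unavoidable even for Gaussian data (Lounici, 2014). These estimators all truncate or trim individual observations and optimize over all directions. The spectral truncation of Minsker (2018) is easy to compute, but loses a logarithm.

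Among estimators that use block matrices only, the geometric median of Minsker (2015) is controlled in Hilbert–Schmidt norm, at the scale $\operatorname{Tr}G/\sqrt n$. The closest work in spirit is that of Lodhia, Levin and Levina (2019), who show that the harmonic mean of two Wishart matrices can improve on their average by a constant factor. Here the second block gains a factor $\sqrt r$.

Section 2 presents the two estimators in finite dimension, and section 3 treats Hilbert spaces. Section 4 gives the lower bounds. Section 5 allows an unknown mean. The main proofs are collected in section 6. Throughout, $c$ and $C$ denote positive numerical constants whose values may change.

## 2 The finite-dimensional setting

Let $\mathcal H=\mathbb R^d$. For symmetric matrices $A$ and $B$, put
$$A\wedge B=\tfrac12\bigl(A+B-|A-B|\bigr)=A-(A-B)_+,$$
where the absolute value and the positive part act on eigenvalues. This matrix version of the minimum is familiar from quantum hypothesis testing (Helstrom, 1976).

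**Proposition 2.1.** *Let $m=2$ and $n\ge r$. For any $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$\bigl\|\bar G_1\wedge\bar G_2-G\bigr\|\le C\sqrt{\frac\kappa n}\Bigl(\|G\|\sqrt r+\epsilon^{-1/4}\|G\|_F\Bigr).$$

The proof is in section 6.2. Since $\|G\|_F\le\|G\|\sqrt r$, integration gives
$$\mathbb E\,\|\bar G_1\wedge\bar G_2-G\|\le C\|G\|\sqrt{\kappa r/n}.$$
The estimator takes one diagonalization and depends on none of $\kappa$, $r$, $\|G\|$ and $\epsilon$. It need not be positive semi-definite, but taking its positive part at most doubles the error.

The mechanism is as follows. An observation of large norm adds a positive spike to its own block. Spikes from different observations are nearly orthogonal, so $|\bar G_1-\bar G_2|$ is close to their sum, and subtracting it removes them. A plain perturbation argument would lose a logarithm, because the spikes live on many scales and the absolute value is not Lipschitz in operator norm (Kato, 1973).

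We now turn to exponential confidence. For a symmetric $T$ and $t>0$, define
$$\phi_t(T)=T(T+\mathrm it)^{-1}.$$
Let $m\ge m_0$, where $m_0$ is a numerical constant fixed in section 6.3, and put $\gamma=m_0/(6m)$. Call a pair $(Q,t)$, with $Q$ symmetric and $t>0$, *admissible* if for every unit vector $\theta$
$$\bigl|\theta^\top\phi_t(\bar G_i-Q)\,\theta\bigr|\le\gamma\quad\text{for more than half of the indices } i.$$
Every pair with $t$ large enough is admissible. Let $\widehat Q$ come from an admissible pair whose $t$ is at most twice the infimum over admissible pairs. If that infimum is zero, take the limit along a minimizing sequence, which exists by (6.10) below.

**Proposition 2.2.** *With probability at least $1-e^{-m/6}$,*
$$\|\widehat Q-G\|\le C\|G\|\sqrt{\frac{\kappa\,(r+m)}n}.$$

The proof is in section 6.3. Thus $\max\{m_0,\lceil6\log(1/\epsilon)\rceil\}$ blocks give the sub-Gaussian rate of the raw sample. The bound involves $r+m$, whereas taking a median of several copies of the first estimator would give $rm$. Unlike that estimator, $\widehat Q$ comes with no efficient algorithm.

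## 3 The infinite-dimensional setting

Both definitions make sense in a separable Hilbert space, with $Q$ ranging over compact symmetric operators.

**Proposition 3.1.** *Propositions 2.1 and 2.2 hold in every separable Hilbert space, with the same constants.*

No limiting argument is needed, since section 6 is written in this generality.

The two-block estimator can be computed from inner products alone. Let $\mathbf K=(\langle X_i,X_j\rangle/q)_{i,j\le n}$, and let $J$ be diagonal, equal to $1$ on the first block and $-1$ on the second. Write the operator with columns $X_j/\sqrt q$ in polar form as $U\mathbf K^{1/2}$. Then
$$\bar G_1\wedge\bar G_2=\tfrac12\,U\bigl(\mathbf K-|\mathbf K^{1/2}J\mathbf K^{1/2}|\bigr)U^\top .$$

## 4 The classical empirical estimator and lower bounds

The case $m=1$ corresponds to the empirical Gram matrix $\bar G$. Since $\mathbb E\|\bar G-G\|_F^2\le\kappa(\operatorname{Tr}G)^2/n$, with probability at least $1-\epsilon$,
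$$\|\bar G-G\|\le\operatorname{Tr}G\,\sqrt{\kappa/(n\epsilon)}.\tag{4.1}$$
We show that no post-processing of $\bar G$ improves on this in the worst case.

Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ with $\kappa\le48$ and $I\preceq G\preceq2I$. Let $\mathfrak M_m(n,d,\epsilon)$ be the infimum of those $s$ for which some measurable $T=T(\bar G_1,\dots,\bar G_m)$ satisfies $\mathbb P(\|T-G\|>s)\le\epsilon$ under every law in $\mathcal P_d$.

**Proposition 4.1.** *Let $d,m\ge1$, $0<\epsilon\le1/8$ and $F_d=\max\{1,d^2/64\}$. With $n=mq$,*
$$\liminf_{q\to\infty}\sqrt n\;\mathfrak M_m(n,d,\epsilon)\ge\frac12\sqrt{m\Bigl[\Bigl(\frac{F_d}{2\epsilon}\Bigr)^{1/m}-1\Bigr]}.$$

The proof is in section 6.4. Together with (4.1) and Proposition 2.1, this gives the following.

**Corollary 4.1.** *For $\epsilon\le1/8$ and $q$ large enough in terms of $d$ and $\epsilon$, up to numerical constants,*
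$$\mathfrak M_1\asymp\frac{d}{\epsilon^{1/2}\sqrt n},\qquad\mathfrak M_2\asymp\frac{\sqrt d}{\epsilon^{1/4}\sqrt n}.$$

When $d\le\log(1/\epsilon)$, Proposition 4.1 also shows that an error of order $\sqrt{(d+\log(1/\epsilon))/n}$ forces $m\ge c\log(1/\epsilon)$. So the number of blocks in Proposition 2.2 has the smallest order that works in all dimensions. We do not determine $\mathfrak M_m$ in the intermediate range $3\le m\ll\log(1/\epsilon)$.

## 5 Generalization

Suppose now that the mean is unknown and that the target is the covariance operator $\Sigma$. Let $\kappa$ and $r$ refer to $X-\mathbb EX$. Let $A_1,A_2$ be the unbiased empirical covariances of two blocks of size $q\ge2$. These are the block matrices of Giulini (2015).

**Proposition 5.1.** *If $\delta=\epsilon^{-1/4}\sqrt{\kappa r/n}\le1$, then $\|A_1\wedge A_2-\Sigma\|\le C\delta\|\Sigma\|$ with probability at least $1-\epsilon$.*

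*Proof.* By translation invariance we may assume $\mathbb EX=0$. Then $A_i=\frac q{q-1}(\bar G_i-\bar X_i\bar X_i^\top)$, where $\bar X_i$ is the block mean. On symmetric operators the absolute value is $1$-Lipschitz for $\|\cdot\|_F$, so
$$\Bigl\|A_1\wedge A_2-\tfrac q{q-1}\,\bar G_1\wedge\bar G_2\Bigr\|\le2\bigl(\|\bar X_1\|^2+\|\bar X_2\|^2\bigr).$$
We have $\mathbb E\|\bar X_i\|^4\le(3+\kappa/q)(\operatorname{Tr}\Sigma/q)^2$ and $\kappa r\le n$. Hence the right-hand side is at most $C\delta^2\|\Sigma\|$ with probability at least $1-\epsilon/2$. Apply Proposition 2.1 at level $\epsilon/2$, and note that $1/(q-1)\le C\delta$. ∎

## 6 Proofs

We write $O(a)$ for an operator of norm at most $Ca$. The $\sigma_j$ are independent fair signs, independent of everything else.

### 6.1 Preliminary results

Let $H\succeq0$ be of trace class. We say that a random vector $\xi$ is *$(n,H)$-dominated* if
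$$n\,\mathbb E\langle\xi,\theta\rangle^4\le\langle H\theta,\theta\rangle^2\quad\text{for all }\theta.$$
This property persists when $n$ is decreased, or when $\xi$ is multiplied by a random factor in $[0,1]$. Put
$$h=\|H\|_F,\qquad\eta=(\|H\|\operatorname{Tr}H)^{1/2},$$
so that $\|H\|\le h\le\eta$. Expanding in an orthonormal basis and using Minkowski's inequality, we get
$$n\,\mathbb E\langle T\xi,\xi\rangle^2\le(\operatorname{Tr}TH)^2\qquad\text{for }T\succeq0.\tag{6.1}$$
With the Cauchy–Schwarz inequality and an independent copy $\xi'$, it follows that
$$\bigl\|n\,\mathbb E\|\xi\|^2\xi\xi^\top\bigr\|\le\eta^2,\qquad n^2\,\mathbb E\langle\xi,\xi'\rangle^4\le n\,\mathbb E\langle H\xi,\xi\rangle^2\le h^4.\tag{6.2}$$

The first lemma controls observations of bounded norm. With more than four moments, bounds of this kind are due to Tikhomirov (2018) and Abdalla and Zhivotovskiy (2022). We need four moments and a remainder expressed through $h$. The proof uses the barrier method of Batson, Spielman and Srivastava (2012), brought to covariance estimation by Srivastava and Vershynin (2013). Keeping a random barrier inverse decreasing in expectation is an idea from Lee and Sun (2015) and Cohen, Musco and Pachocki (2016).

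**Lemma 6.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and $(n,H)$-dominated, with $\|\xi_j\|^2\le u$. Put $A=\sum_j\xi_j\xi_j^\top$ and $v=\|n\,\mathbb E\|\xi_1\|^2\xi_1\xi_1^\top\|$. With probability at least $1-C(h/u)^4$,*
$$\Bigl\|\sum_j\sigma_j\xi_j\xi_j^\top\Bigr\|+\|A-\mathbb EA\|\le C\Bigl(u+\frac vu\Bigr),\qquad\|A\|\le C\bigl(u+\|\mathbb EA\|\bigr).$$

*Proof.* By homogeneity take $u=1/4$. We may assume $h\le1$. Let $\xi$ be a further copy, let $\mathbb E_\xi$ integrate over it, and let $\mathbb E_k$ denote expectation given the first $k$ steps.

Start from $R_0=I$ and $M_0=0$. Write $\mu_k=\|H^{1/2}M_kH^{1/2}\|_F$ and $\chi_k=\mathbf 1\{\mu_{k-1}\le1/8\}$, and define
$$L_k=2\,\mathbb E_\xi\bigl[\langle R_{k-1}\xi,\xi\rangle\,\xi\xi^\top\bigr],\qquad P_k=(R_{k-1}^{-1}+L_k)^{-1},\qquad g_k=\langle P_k\xi_k,\xi_k\rangle,$$
$$Y_k=\chi_k\mathbf 1\{g_k\le\tfrac12\}\,\frac{\sigma_k}{1-\sigma_kg_k}\,P_k\xi_k\xi_k^\top P_k,$$
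$$R_k=P_k+Y_k,\qquad M_k=M_{k-1}+Y_k-\mathbb E_{k-1}Y_k.$$
By the Sherman–Morrison formula, $R_k$ is positive and invertible, with
$$R_k^{-1}=R_{k-1}^{-1}+L_k-\chi_k\mathbf 1\{g_k\le\tfrac12\}\,\sigma_k\xi_k\xi_k^\top.\tag{6.3}$$

For $g\le1/2$, the average of $\sigma/(1-\sigma g)$ over the sign is $g/(1-g^2)\le2g$. Since $P_k\preceq R_{k-1}$, this gives $\mathbb E_{k-1}Y_k\preceq P_kL_kP_k$. Moreover,
$$R_{k-1}-P_k=P_kL_kP_k+P_kL_kR_{k-1}L_kP_k\succeq P_kL_kP_k.$$
By induction, $P_{k+1}\preceq R_k\preceq I+M_k$.

Put $\rho_k=\|H^{1/2}P_kH^{1/2}\|_F$, so that $\rho_k\le h+\mu_{k-1}$, and let $V=\frac4n\sum_k\mathbb E[\chi_k\rho_k^4]<\infty$. By domination and (6.1), both $\mathbb E\|H^{1/2}Y_kH^{1/2}\|_F^2$ and $n\,\mathbb E\langle Y_k\xi,\xi\rangle^2$ are at most
$$4\,\mathbb E\bigl[\chi_k\langle P_kHP_k\xi_k,\xi_k\rangle^2\bigr]\le\tfrac4n\,\mathbb E[\chi_k\rho_k^4].$$
Martingale increments are orthogonal, so for every $k$
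$$\mathbb E\mu_k^2\le V,\qquad n\,\mathbb E\langle M_k\xi,\xi\rangle^2\le V.$$
Since $\chi_k\rho_k^4\le8h^4+\mu_{k-1}^2/8$, we obtain $V\le32h^4+V/2$, that is, $V\le64h^4$.

We now exclude three events.

- By Doob's inequality, some $\chi_k$ vanishes with probability at most $64V$.
- Since $g_k\le\frac14+\langle M_{k-1}\xi_k,\xi_k\rangle$, some $g_k$ exceeds $1/2$ with probability at most $16V$.
- By the Cauchy–Schwarz inequality,
$$\Bigl\|\sum_kL_k\Bigr\|\le2v+2\|H\|n^{-1/2}\sum_k\bigl(\mathbb E_\xi\langle M_{k-1}\xi,\xi\rangle^2\bigr)^{1/2}.$$
The last term has second moment at most $4V$, so it exceeds $1$ with probability at most $4V$.

Outside these events, (6.3) and $R_n^{-1}\succeq0$ give $\sum_k\sigma_k\xi_k\xi_k^\top\preceq(2+2v)I$. Reversing the signs gives the other side.

Let $A'$ be an independent copy of $A$. For any unit $\theta$, Chebyshev's inequality gives $|\theta^\top(A'-\mathbb EA)\theta|\le2$ with probability at least $3/4$. Hence
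$$\mathbb P(\|A-\mathbb EA\|>x+2)\le\tfrac43\,\mathbb P(\|A-A'\|>x).$$
Now $A-A'$ is distributed as the difference of two signed sums of the type just bounded, which proves the first inequality. The second follows from $v\le u\|\mathbb EA\|$. ∎

The second lemma quantifies the near orthogonality of large observations. Let $\nu$ be a symmetric probability measure on $\mathbb R$, let $\ell$ be a measurable real function, and put
$$K(x,y)=\langle x,y\rangle\int e^{\mathrm i\omega(\ell(x)-\ell(y))}\,d\nu(\omega).$$

**Lemma 6.2.** *Let $x_1,\dots,x_n,y_1,\dots,y_n$ be i.i.d. and $(n,H)$-dominated. Assume that $\|n\,\mathbb Ex_1x_1^\top\|\le a$ and that $n\,\mathbb E[K(x_1,y_1)^2\mid x_1]\le a^2$ almost surely. With probability at least $1-C(h/a)^4$, the matrices $(K(x_i,y_j))$ and $(K(x_i,x_j)\mathbf 1_{i\ne j})$ have norm at most $Ca$.*

*Proof.* Let $\mu$ be $n$ times the common law, and let $\hat\mu_x=\sum_i\delta_{x_i}$ and $\hat\mu_y=\sum_j\delta_{y_j}$. For $\alpha,\beta$ among these measures, let $K_{\alpha\beta}:L^2(\beta)\to L^2(\alpha)$ be the operator with kernel $K$, and put $G_\alpha=\int xx^\top d\alpha$.

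Fix $\alpha$ independent of the $y_j$, and consider $\xi_j=K(\cdot,y_j)\in L^2(\alpha)$. Then
$$\Bigl\|\sum_j\xi_j\xi_j^\top\Bigr\|=\|K_{\alpha\hat\mu_y}\|^2,\qquad\|n\,\mathbb E\xi_1\xi_1^\top\|=\|K_{\alpha\mu}\|^2.$$
For $f\in L^2(\alpha)$, put $v_\omega=\int f(x)e^{\mathrm i\omega\ell(x)}x\,d\alpha(x)$ and $T_f=\int\operatorname{Re}(v_\omega v_\omega^*)\,d\nu$. By Jensen's inequality, $\langle\xi_1,f\rangle^2\le\langle T_fy_1,y_1\rangle$. Also $\operatorname{Tr}(T_fH)=\langle H_\alpha f,f\rangle$, where $H_\alpha$ has the kernel obtained from $K$ by replacing $\langle x,y\rangle$ with $\langle Hx,y\rangle$. So by (6.1), $\xi_1$ is $(n,H_\alpha)$-dominated, and
$$\|H_\alpha\|_F^2\le\iint\langle Hx,y\rangle^2\,d\alpha\,d\alpha=\|H^{1/2}G_\alpha H^{1/2}\|_F^2.$$

First take $\alpha=\mu$. Here $\|\xi_j\|^2\le a^2$ and $\|H_\mu\|_F\le ah$. Moreover $\langle K_{\mu\mu}f,f\rangle=\int\|v_\omega\|^2d\nu$ lies in $[0,a\|f\|^2]$. Lemma 6.1 gives $\|K_{\mu\hat\mu_y}\|\le Ca$ with probability at least $1-C(h/a)^4$. By symmetry the same holds for $\|K_{\hat\mu_x\mu}\|$.

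Next condition on the $x_i$ and take $\alpha=\hat\mu_x$. By (6.2), $\|H_\alpha\|_F\le ah+\zeta$ with $\mathbb E\zeta^2\le h^4$. Apply Lemma 6.1 to $\xi_j\mathbf 1\{\|\xi_j\|^2\le2a^2\}$. Its conditional failure probability is at most
$$\min\bigl\{1,\;C(ah+\zeta)^4/a^8\bigr\}\le C(h/a)^4+C\zeta^2/a^4,$$
whose expectation is at most $C(h/a)^4$. Given $y_j$, the sum $\|\xi_j\|^2=\sum_iK(x_i,y_j)^2$ has mean at most $a^2$. By Chebyshev's inequality and a union bound, the truncation is therefore active with probability at most $n^2\,\mathbb E\langle x_1,y_1\rangle^4/a^4\le(h/a)^4$. This bounds the first matrix.

For the second, we use Theorem 1 of de la Peña and Montgomery-Smith (1995). It states that for Banach-valued kernels $f_{ij}$,
$$\mathbb P\Bigl(\Bigl\|\sum_{i\ne j}f_{ij}(x_i,x_j)\Bigr\|\ge s\Bigr)\le C\,\mathbb P\Bigl(C\Bigl\|\sum_{i\ne j}f_{ij}(x_i,y_j)\Bigr\|\ge s\Bigr).$$
Take for $f_{ij}$ the kernel $K$ times the $(i,j)$ matrix unit, and recall that deleting the diagonal at most doubles the norm. ∎

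**Splitting the sample.** From now on,
$$w_j=X_j/\sqrt q,\qquad b_j=\|w_j\|^2,\qquad H=m\sqrt{\kappa/n}\;G,$$
so that the $w_j$ are $(n,H)$-dominated. For $\eta\le\tau\le t$, put
$$\tilde w_j=\frac{w_j\mathbf 1\{b_j>\tau\}}{\sqrt{b_j+t}}.$$
Let $W$ have the non-zero $\tilde w_j$ as columns, let $\Phi=WW^\top$, and let $\Gamma$ be the off-diagonal part of $W^\top W$. By (6.2) and $\|\tilde w_j\|\le1$,
$$\bigl\|n\,\mathbb E\,w_1w_1^\top\mathbf 1\{b_1>\tau\}\bigr\|\le\frac{\eta^2}\tau,\qquad\|\mathbb E\Phi\|\le\frac{\eta^2}{\tau t},\qquad\|\Phi\|\le1+\|\Gamma\|.\tag{6.4}$$
The $\tilde w_j$ are $(n,H/t)$-dominated, so Lemma 6.2 with $\ell=0$ gives
$$\mathbb P(\|\Gamma\|>Ca)\le C\Bigl(\frac h{ta}\Bigr)^4\qquad\text{for }\frac\eta{\sqrt{\tau t}}\le a\le1.\tag{6.5}$$

**Two resolvent identities.** Let $z=\mathrm iy$ with $y>0$, and write $\phi=\phi_y$. For symmetric $S$ and $B$ we have $\|\phi(S)\|\le1$ and
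$$\phi(S+B)=\phi(S)+z^{-1}\bigl(I-\phi(S)\bigr)\bigl[B-B(S+B+z)^{-1}B\bigr]\bigl(I-\phi(S)\bigr).\tag{6.6}$$
Now let $S=\sum_{b_j>\tau}e_jw_jw_j^\top$ with $e_j=\pm1$, and let $\Lambda=\operatorname{diag}\bigl((b_j+t)/(b_j+e_jz)\bigr)$. For $y\ge t$ we have $\|\Lambda\|\le\sqrt2$. If also $\|\Gamma\|\le1/2$, Woodbury's formula gives
$$\phi(S)=W(\Lambda^{-1}+\Gamma)^{-1}W^\top,\qquad\|(\Lambda^{-1}+\Gamma)^{-1}\|\le5.\tag{6.7}$$

### 6.2 Proof of Proposition 2.1

It suffices to show that, for every $s\ge2\eta$, the error is at most $Cs$ with probability at least $1-C(h/s)^4$.

Let $e_j=1$ on the first block and $e_j=-1$ on the second, and put $D=\bar G_1-\bar G_2=\sum_je_jw_jw_j^\top$. For $k\ge0$, let
$$\tau_k=2^ks,\qquad t_k=8^ks,\qquad I_k=\{j:b_j>\tau_k\}.$$
Let $W_k,\Phi_k,\Gamma_k$ be the objects above for $(\tau_k,t_k)$. Write $D=S_k+B_k$, where $S_k$ is the sum over $I_k$. Finally, let
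$$\mathcal K=\Bigl(\frac{2\sqrt{b_ib_j}}{b_i+b_j}\langle w_i,w_j\rangle\Bigr)_{i,j\in I_0,\ i\le q<j}.$$

**Step 1.** We claim that, with probability at least $1-C(h/s)^4$, the following hold for all $k\ge0$:

- (a) $\|B_k\|\le C2^ks$, and $\sum_{j\notin I_0}w_jw_j^\top=2G+O(s)$;
- (b) $\|\Gamma_k\|\le C4^{-k}$, and hence $\|\Phi_k\|\le C$;
- (c) $\|\mathcal K\|\le Cs$;
- (d) $\|W_k^\top B_kW_k\|\le C2^{-k}s$.

Each failure probability at level $k$ will be at most $C4^{-k}(h/s)^4$, so that a union bound applies.

For (a), apply Lemma 6.1 to each block with $u=\tau_k$. The two expectations cancel in $B_k$, and the bias in the second assertion is bounded by (6.4). For (b), use (6.5) with $a=4^{-k}$.

For (c), note that
$$\frac{2\|x\|\|y\|}{\|x\|^2+\|y\|^2}=\frac1{\cosh(\log\|x\|-\log\|y\|)},$$
and that $1/\cosh$ is the characteristic function of a symmetric law. The corresponding kernel satisfies $K(x,y)^2\le4\|y\|^2\langle x/\|x\|,y\rangle^2$. By (6.2) and (6.4), Lemma 6.2 applies to the vectors $w_j\mathbf 1\{b_j>s\}$ with $a=s$.

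For (d), write $\Phi=\Phi_k$. By polar decomposition, the norm in question is $\|\Phi^{1/2}B_k\Phi^{1/2}\|$. Exchanging $w_j$ and $w_{q+j}$ according to independent coin tosses changes neither $\Phi$ nor the law of the sample. It is therefore enough to bound
$$\sum_{j\le q,\ j\notin I_k}\sigma_j\xi_j\xi_j^\top,\qquad\xi_j=\Phi^{1/2}w_j.$$

Since $n\ge r$, we have $\mathbb Eb_1=2\operatorname{Tr}G/n\le\eta$, so $\mathbb P(b_1>\tau_k)\le1/2$. Condition on $I_k$ and $(w_i)_{i\in I_k}$. The remaining $w_j$ are i.i.d., with a law at most twice the original one. Thus the $\xi_j$ are $(n,H')$-dominated, with $H'=\sqrt2\,\Phi^{1/2}H\Phi^{1/2}$. Put
$$\zeta=|\operatorname{Tr}H(\Phi-\mathbb E\Phi)|+\|H^{1/2}(\Phi-\mathbb E\Phi)H^{1/2}\|_F.$$
By (6.2), $\mathbb E\zeta^2\le4h^4/t_k^2$. So we may restrict to the event $\{\zeta\le4^{-k}s,\ \|\Phi\|\le C\}$, which is determined by the conditioning. As $\|\mathbb E\Phi\|\le16^{-k}$, on this event
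$$\|H'\|\operatorname{Tr}H'\le C4^{-k}s^2,\qquad\|H'\|_F\le\sqrt2\,(16^{-k}h+\zeta).$$

Apply Lemma 6.1 with $u=2^{1-k}s$ to $\xi_j\mathbf 1\{\|\xi_j\|^2\le u\}$. It yields the bound $C2^{-k}s$ with conditional failure probability at most $C(16^{-k}h/u)^4+C\zeta^2/u^2$. The expectation of this probability is at most $C16^{-k}(h/s)^4$.

It remains to remove the truncation. Given only $w_j$, with $b_j\le\tau_k$, the sum $\|\xi_j\|^2=\sum_{i\ne j}\langle\tilde w_i,w_j\rangle^2$ has mean at most $16^{-k}\tau_k\le u/2$. By Chebyshev's inequality, a union bound and (6.2), the truncation is active with probability at most $4h^4/(t_ku)^2=16^{-k}(h/s)^4$.

This proves the claim. The rest of the argument is deterministic.

**Step 2.** We expand $\phi_y(D)$ at each scale. With $z=\mathrm iy$, let $f_j=w_jw_j^\top/(b_j+e_jz)$ and
$$F_k=\sum_{j\in I_k}f_j=W_k\Lambda W_k^\top,\qquad U_k=\sum_{i\ne j\in I_k}f_if_j=W_k\Lambda\Gamma_k\Lambda W_k^\top,$$
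$$\Psi_k=F_k-U_k+z^{-1}(B_k-B_kF_k-F_kB_k).$$
We claim that
$$\phi_y(D)=\Psi_k+O(16^{-k})\qquad\text{for }t_k\le y\le t_{k+1}.\tag{6.8}$$

For bounded $k$ every term is $O(1)$, so by (b) we may assume $\|\Gamma_k\|\le1/2$. Expanding the inverse in (6.7) gives
$$\phi(S_k)=F_k-U_k+O(16^{-k})=F_k+O(4^{-k}).$$
By (a), $\|B_k\|/y\le C4^{-k}$. So (6.6) becomes
$$\phi(D)=F_k-U_k+z^{-1}(I-F_k)B_k(I-F_k)+O(16^{-k}).$$
By (d), $z^{-1}F_kB_kF_k=O(16^{-k})$, and (6.8) follows.

**Step 3.** We show that $\Psi_k=\Psi_0+O(16^{-k})$ on the same interval. We use the following consequence of (b): for complex $c_j$,
$$\Bigl\|\sum_{j\in I_0}c_jw_jw_j^\top\Bigr\|\le C\max_j|c_j|(b_j+s).\tag{6.9}$$

Let $F'$ and $U'$ be the analogues of $F_k$ and $U_k$ for the index set $I'=I_0\setminus I_k$, and put $R=F'-z^{-1}(B_k-B_0)$. The coefficient of $w_jw_j^\top$ has modulus at most $1/y$ in $F'$, and at most $b_j/y^2$ in $R$ and in $\sum_{I'}f_j^2$. Since $b_j\le\tau_k$ on $I'$, (6.9) gives
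$$F'=O(4^{-k}),\qquad R=O(16^{-k}),\qquad U'=F'^2-\sum_{I'}f_j^2=O(16^{-k}).$$
Substituting $F_0=F_k+F'$ and $U_0=U_k+U'+F_kF'+F'F_k$, we find
$$\Psi_0-\Psi_k=R-U'-F_kR-RF_k-z^{-1}(B_0F'+F'B_0)=O(16^{-k}).$$

**Step 4.** We integrate over the scales. Taking real parts entrywise,
$$|D|=\frac2\pi\int_0^\infty\operatorname{Re}\phi_y(D)\,dy.$$
The range $y\le s$ contributes $O(s)$, and $\sum_k16^{-k}t_{k+1}\le Cs$. By Steps 2 and 3,
$$|D|=\frac2\pi\int_s^\infty\operatorname{Re}\Psi_0\,dy+O(s).$$

We examine the terms of $\Psi_0$. First, $\operatorname{Re}(B_0/z)=0$. Next,
$$\operatorname{Re}(F_0/z)=-\sum_{j\in I_0}\frac{e_jw_jw_j^\top}{b_j^2+y^2}$$
has integral $O(1)$ by (6.9). So the terms containing $B_0$ contribute $O(s)$.

For $y\le s$ we have $\|\Lambda\|\le2$ at level $0$, so $F_0$ and $U_0$ are $O(1)$ there. Their integrals may thus be extended to $(0,\infty)$ at a cost $O(s)$. Now
$$\int_0^\infty\operatorname{Re}\frac{dy}{b_j+e_jz}=\frac\pi2,\qquad\int_0^\infty\operatorname{Re}\frac{dy}{(b_i+e_iz)(b_j+e_jz)}=\frac{\pi\,\mathbf 1\{e_i\ne e_j\}}{b_i+b_j}.$$
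Writing $\hat w_j=w_j/\|w_j\|$, we obtain
$$|D|=\sum_{j\in I_0}w_jw_j^\top-\sum_{i,j}\mathcal K_{ij}\bigl(\hat w_i\hat w_j^\top+\hat w_j\hat w_i^\top\bigr)+O(s).$$
By (6.9), $\|\sum_{I_0}\hat w_j\hat w_j^\top\|\le C$, so by (c) the middle sum is $O(s)$. Therefore, by (a),
$$2\,\bar G_1\wedge\bar G_2=\sum_jw_jw_j^\top-|D|=\sum_{j\notin I_0}w_jw_j^\top+O(s)=2G+O(s).\qquad∎$$

### 6.3 Proof of Proposition 2.2

**Step 1.** Any two admissible pairs satisfy
$$\|Q-Q'\|\le4\gamma\max\{t,t'\}.\tag{6.10}$$

To see this, let $\theta$ be a unit eigenvector of $Q'-Q$ for an eigenvalue of largest modulus. Two majorities intersect, so some block $i$ satisfies both conditions at $\theta$. Put $\phi=\phi_t(\bar G_i-Q)$ and $\phi'=\phi_{t'}(\bar G_i-Q')$. Then
$$\|\phi\theta\|^2=\operatorname{Re}\theta^\top\phi\,\theta\le\gamma,$$
and likewise for $\phi'$. From $T(I-\phi_t(T))=\mathrm it\,\phi_t(T)$ we get
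$$(I-\phi')(Q'-Q)(I-\phi)=\mathrm it\phi-\mathrm it'\phi'-\mathrm i(t-t')\phi'\phi.$$
Evaluate both sides at $\theta$. The left side has modulus at least $(1-3\gamma)\|Q-Q'\|$, and the right side has modulus at most $2\gamma\max\{t,t'\}$. Since $\gamma\le1/6$, this proves (6.10).

**Step 2.** Let $t=C_1(\eta+\sqrt m\,\|H\|)$, with $C_1$ a large numerical constant. We claim that, with probability at least $9/10$,
$$\sup_{\|\theta\|=1}\sum_{i=1}^m\bigl|\theta^\top\phi_t(\bar G_i-G)\,\theta\bigr|\le C_2\tag{6.11}$$
for a numerical constant $C_2$.

Split the sample with $\tau=t$. By (6.5) with $a=C_1^{-1/2}$, we have $\|\Gamma\|\le1/2$ with probability at least $0.99$. Write $\bar G_i-G=S_i+B_i$, where $S_i$ sums $w_jw_j^\top$ over the points of block $i$ with $b_j>t$. Let $\Phi_i$ be the contribution of that block to $\Phi$. On this event, (6.7) applied within block $i$ gives
$$\|\phi_t(S_i)\theta\|^2\le|\theta^\top\phi_t(S_i)\theta|\le5\,\theta^\top\Phi_i\theta,\qquad\text{and}\qquad\Bigl\|\sum_i\Phi_i\Bigr\|\le\frac32.$$

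Put $B_i^\circ=B_i-\mathbb EB_i$. By (6.4), $\|\mathbb EB_i\|\le t/m$. Given the signs $\sigma_i$, apply Lemma 6.1 separately to the blocks of each sign, for every $u\ge t$. Integrating the tail gives $\mathbb E\|\sum_i\sigma_iB_i^\circ\|^2\le Ct^2$. Since $\sum_i(B_i^\circ)^2$ is the average of $(\sum_i\sigma_iB_i^\circ)^2$ over the signs,
$$\mathbb E\Bigl\|\sum_iB_i^2\Bigr\|\le Ct^2.$$
Also $\mathbb E|\theta^\top B_i^\circ\theta|\le\|H\|/\sqrt m$ for unit $\theta$. Symmetrization and the contraction principle then give
$$\mathbb E\sup_{\|\theta\|=1}\sum_i|\theta^\top B_i\theta|\le t+\sqrt m\,\|H\|+2\,\mathbb E\Bigl\|\sum_i\sigma_iB_i^\circ\Bigr\|\le Ct.$$

By Markov's inequality, both bounds hold without the expectations, and with larger constants, with probability at least $0.95$. In particular $\max_i\|B_i\|\le Ct$. Then (6.6) yields
$$\bigl|\theta^\top\phi_t(\bar G_i-G)\theta\bigr|\le C\,\theta^\top\Phi_i\theta+C\frac{\|B_i\theta\|^2}{t^2}+\frac{|\theta^\top B_i\theta|}t.$$
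Summing over $i$ proves (6.11).

**Step 3.** We amplify the probability as in Lugosi and Mendelson (2019). Put $m_0=\lceil120C_2\rceil$ and
$$Z=\sup_{\|\theta\|=1}\#\bigl\{i:|\theta^\top\phi_t(\bar G_i-G)\theta|>\gamma/2\bigr\}.$$
Under (6.11), $Z\le2C_2/\gamma\le m/10$. Hence $\mathbb EZ\le m/5$. Changing one block changes $Z$ by at most one, so the bounded differences inequality gives $\mathbb P(Z\ge m/2)\le e^{-m/6}$.

When $Z<m/2$, the pair $(G,t)$ is admissible, and by (6.10)
$$\|\widehat Q-G\|\le8\gamma t\le C\|G\|\sqrt{\kappa(r+m)/n}.$$
Because of the margin $\gamma/2$, all pairs close to $(G,t)$ are admissible too. The candidates can therefore be restricted to a countable dense set, which makes $\widehat Q$ measurable. ∎

### 6.4 Proof of Proposition 4.1

The idea is that a small shift of every observation affects a block matrix in the same way as a single outlier.

**Step 1.** There are $F\ge F_d$ unit vectors $v_1,\dots,v_F\in\mathbb R^d$ such that
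$$\sum_f\langle v_f,\theta\rangle^4\le2\|\theta\|^4\quad\text{for all }\theta.$$
For $d<8$, one vector suffices. Otherwise choose a prime $p\in(d/4,d/2]$, which is odd. In $\mathbb C^p\simeq\mathbb R^{2p}$, take the classical family of $p^2$ vectors
$$p^{-1/2}\bigl(e^{2\pi\mathrm i(ak^2+bk)/p}\bigr)_{k\bmod p},\qquad a,b\bmod p.$$
The bound follows by expanding the fourth power of the modulus of the complex inner product, since the sum and the sum of squares of two residues determine them up to order.

**Step 2.** Define $\lambda$ by $1/\lambda=(F/2\epsilon)^{1/m}-1$, and put $\rho=(q/\lambda)^{1/4}$. Let $X=g+Y$, where $g$ is standard Gaussian and independent of $Y$.

- Under $\mathrm P_0$, the vector $Y$ equals each $\rho v_f$ with probability $\lambda/q$, and is $0$ otherwise.
- Under $\mathrm P_f$, for $1\le f\le F$, the value $0$ is replaced by $\rho v_f/\sqrt q$.

For large $q$ and unit $\theta$, we have $\mathbb E\langle Y,\theta\rangle^4\le3$. Also $\mathbb EYY^\top\to0$. So all these laws belong to $\mathcal P_d$ for large $q$. Their Gram matrices satisfy
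$$\|G_f-G_0\|=\frac{1-F\lambda/q}{\sqrt{\lambda q}}.$$

Let $\mathbf n=(n_{if})$ count the outliers of type $f$ in block $i$, and let $k_i=\sum_fn_{if}$. The law of $\mathbf n$ is the same under all the hypotheses. Let $\mathbf 1_f$ be the table with one outlier of type $f$ in each block.

Under $\mathrm P_f$, apply to the $q-k_i$ ordinary observations of block $i$ an orthogonal transformation of $\mathbb R^{q-k_i}$ that sends $(1,\dots,1)$ to $(\sqrt{q-k_i},0,\dots,0)$. This preserves $\bar G_i$ and the law of the Gaussian noise. It turns the small shifts into a single shift $\sqrt{1-k_i/q}\,\rho v_f$, which is within $\rho k_i/q$ of $\rho v_f$.

Consequently, the law of $(\bar G_i)_i$ under $\mathrm P_f$ given $\mathbf n$ is close to its law under $\mathrm P_0$ given $\mathbf n+\mathbf 1_f$. Their total variation distance is at most $\rho\sum_ik_i/q$, whose expectation tends to $0$.

**Step 3.** Suppose that, for arbitrarily large $q$, an estimator $T$ has accuracy $s<\frac12\|G_f-G_0\|$ at level $\epsilon$. Put $\psi(\mathbf n)=\mathrm P_0(\|T-G_0\|>s\mid\mathbf n)$, extended by zero to impossible tables. Then, for every $f$,
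$$\mathbb E\,\psi(\mathbf n)\le\epsilon+o(1),\qquad\mathbb E\,\psi(\mathbf n+\mathbf 1_f)\ge1-\epsilon-o(1).$$
The table $\mathbf n$ converges in total variation to a table of independent Poisson variables of mean $\lambda$. We may therefore take it to have that law.

Let $U=\sum_f\prod_in_{if}$ and $x=F\lambda^m$. By the choice of $\lambda$, we have $x=2\epsilon(1+\lambda)^m$. Poisson size-biasing and independence give
$$\mathbb E[\psi U]=\lambda^m\sum_f\mathbb E\,\psi(\mathbf n+\mathbf 1_f),\qquad\mathbb EU^2\le x^2+x(1+\lambda)^m=x^2\Bigl(1+\frac1{2\epsilon}\Bigr).$$
Since $0\le\psi\le1$, we have $(\mathbb E[\psi U])^2\le\mathbb E\psi\;\mathbb EU^2$. In the limit this reads $(1-\epsilon)^2\le\epsilon+1/2$, which is false for $\epsilon\le1/8$.

Hence $\liminf_{q\to\infty}\sqrt n\,\mathfrak M_m\ge\frac12\sqrt{m/\lambda}$, which is the claim. ∎

## References

- Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
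- Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Catoni, O. (2016). PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.
- Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. arXiv:1604.05448.
- de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23.
- Giulini, I. (2015). Robust dimension-free Gram operator estimates. arXiv:1511.06259.
- Helstrom, C. W. (1976). *Quantum Detection and Estimation Theory.* Academic Press.
- Kato, T. (1973). Continuity of the map $S\mapsto|S|$ for linear operators. *Proc. Japan Acad.* 49.
- Lee, Y. T. and Sun, H. (2015). Constructing linear-sized spectral sparsification in almost-linear time. *Proc. FOCS.*
- Lodhia, A., Levin, K. and Levina, E. (2019). Matrix means and a novel high-dimensional shrinkage phenomenon. arXiv:1910.07434.
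- Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli* 20.
- Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.
- Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48.
- Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21.
- Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46.
- Oliveira, R. I. and Rico, Z. F. (2022). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
- Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.
- Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*
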